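# Scalar Representations of Nonconvex Multiobjective Problems: Exact Criteria for Removing Local Minima and for Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which nonconvex multiobjective problems have scalar representations suited to a proximal point method. Call a nonempty open set a *trap* if each of its boundary points is weakly dominated by a point of the set. Let the objective map be continuous, with bounded level sets, and definable in an o-minimal structure. We prove that some continuous coercive strict scalar representation has all its local minimizers in a given closed set if, and only if, this set meets every trap. The representation can then be chosen so that the logarithmic-quadratic proximal method, with bounded proximal parameters, stops in that set after finitely many steps from any initial point. The criterion is decidable for semialgebraic data and fails without definability. For smooth coercive objectives satisfying a rank condition and a second order condition on the weak Pareto set, we also characterize when one homeomorphism makes every weak Pareto point the unique minimizer of a convex representation. Both results hold for any number of objectives.

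**Keywords:** scalar representations, nonconvex multiobjective programming, local minimizers, proximal point algorithm.

## 1 Introduction

This paper deals with the simultaneous minimization of finitely many functions that need not be convex. A common approach is to minimize instead one real function that preserves the dominance order, called a *scalar representation*. Its global minimizers solve the original problem, but a local method may stop at a dominated local minimizer. A problem has many representations, so one may ask whether some choice avoids this.

The vector proximal method of Bonnel, Iusem and Svaiter, [7], relies on weighted sums of convex objectives. Gregório and Oliveira, [13], replaced the weighted sum by an abstract convex representation, gave one example for convex maps, and asked for others. Later work treats quasiconvex objectives, [1], and general nonconvex ones, [4], [5]; in the general case the conclusion is Pareto criticality. Global optimality is usually recovered through invexity, which forbids spurious critical points in every weighted sum, [17], or through a change of variables that makes all the functions convex, [11]. For a single function such changes of variables are built in [14] and [8]. These hypotheses exclude an objective with a strict local minimizer that is not global.

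Here we allow such objectives and give two necessary and sufficient conditions.

- For a continuous definable map with bounded level sets, the local minimizers of a representation can be confined to a closed set $T$ exactly when $T$ meets every trap (Theorem 1). The same condition decides whether the proximal method, run on one suitable representation, always ends in $T$ (Theorem 3). No smoothness or genericity is required.
- For smooth coercive objectives that are nondegenerate on the weak Pareto set $P$, convex representations in one system of topological coordinates single out all points of $P$ exactly when $P$ is connected, has no ties, and some representation has no topological critical point outside $P$ (Theorem 2). If one objective is convex, only the first two conditions remain.

To our knowledge neither criterion was known. Both are existence results. The representations are built from global information on the problem, and we claim no complexity bound for finding them.

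Section 2 fixes the notation. Local minimizers are treated in Section 3 and convexity in Section 4. Section 5 contains the convergence result, Section 6 deals with inequality constraints, and Section 7 concludes.

## 2 Preliminaries

Let $X\subset R^n$ be nonempty and closed, and let $F:X\to R^m$ be continuous. Our problem is

$$\min\ \{F(x): x\in X\}. \tag{1}$$

Open sets and local minimizers are taken relative to $X$. We write $y\le y'$ if $y_i\le y_i'$ for all $i$, and $y\ll y'$ if all these inequalities are strict. We put $e=(1,\dots,1)$ and

$$S(y)=\{x\in X: F(x)\le y\}.$$

**Throughout, every $S(y)$ is assumed bounded**, hence compact. A point $p$ is a *weak Pareto point* if no $x$ satisfies $F(x)\ll F(p)$. It is a *Pareto point* if $F$ is constant on $S(F(p))$. The weak Pareto set $P$ is closed. Every nonempty $S(y)$ contains a Pareto point, namely a minimizer of $\sum_iF_i$ on it.

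*Definable* means definable, with parameters, in a fixed o-minimal expansion of the real field. Semialgebraic maps are examples, and so are maps built from polynomials, exponentials, logarithms and maxima. We use the following facts from [10].

- A countable definable subset of $R$ is finite, and a definable function of one variable is piecewise continuous.
- Given a definable set, $R^m$ has a finite partition into cells compatible with it. The open cells have dense union, and each is definably homeomorphic to $R^m$.
- A compact definable set has a definable triangulation compatible with finitely many given definable subsets.

Consider the set of exceptional levels

$$\Gamma=\{w\in R^m: S(w)\ne \operatorname{cl}\{x\in X:F(x)\ll w\}\}.$$

**Lemma 1** *A definable function on $X$ has finitely many local minimum values. If $F$ is definable, then $\Gamma$ is definable, meets every line parallel to $e$ in a finite set, and is nowhere dense.*

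**Proof.** A local minimum value is the minimum over some member of a countable base of $X$. These values therefore form a countable definable set, which is finite. If $w+te\in\Gamma$, some $x\in S(w+te)$ has a neighborhood on which $\max_i(F_i-w_i)\ge t$. So $t$ is a local minimum value of this function. Hence $\Gamma$ has empty interior, and it misses the open cells of any partition compatible with it. ■

The link between local minima and lower semicontinuity of level sets goes back to Zang and Avriel, [20]. For generic continuity of definable set-valued maps, see [9].

## 3 Scalar representation and local minimizers

**Definition 1** *A representation of $F$ is a continuous function $f:X\to R$ with compact sublevel sets such that*

$$F(x')\le F(x)\Rightarrow f(x')\le f(x),\qquad F(x')\ll F(x)\Rightarrow f(x')<f(x).$$

This is the strict scalar representation of [13], with continuity and coercivity added. The function $\max_iF_i$ is always one.

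**Definition 2** *A trap is a nonempty open set $O\subset X$ such that for every $x\in\operatorname{cl}O$ there is $x'\in O$ with $F(x')\le F(x)$.*

The point $x'$ may be far from $x$, and $O$ need not be connected. Traps are a continuous counterpart of the Pareto local optimum sets of combinatorial local search, [18].

**Proposition 1** *Every representation has a local minimizer in every trap.*

**Proof.** Let $x$ minimize $f$ on $\operatorname{cl}O$ and take $x'\in O$ with $F(x')\le F(x)$. Then $x'$ minimizes $f$ on the open set $O$. ■

We show that there is no other obstruction. Until Theorem 1, $F$ is definable and $T\subset X$ is a fixed closed set. We call $g:R^m\to[0,+\infty]$ *admissible* if, with $f=g\circ F$,

(A0) $g$ is continuous, nondecreasing and definable, and $\{g\le b\}$ is bounded above for each finite $b$;

(A1) $f(x)<+\infty$ and $F(x')\ll F(x)$ imply $f(x')<f(x)$;

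(A2) every local minimizer $x$ of $f$ with $f(x)<+\infty$ lies in $T$.

The constant $+\infty$ is admissible. For an admissible $g$ we put

$$D=\{x: f(x)<+\infty\},\qquad V=\{y: S(y)\subset D\}.$$

The set $D$ is open, and so is $V$, by compactness of the level sets. If $y'\le y\in V$, then $y'\in V$. Moreover $D=F^{-1}(V)$, and $V$ contains every point where $g$ is finite. The next three lemmas enlarge these sets.

**Lemma 2** *Let $g$ be admissible. Let $\tau:R^m\to[0,+\infty]$ be definable, with $\{\tau\le b\}$ compact for each finite $b$. Suppose that $\tau(w+se)\to\tau(w)$ as $s\downarrow0$ whenever $\tau(w)$ is finite. Put*

$$g'(y)=\min\Big\{g(y),\ \min_{w\ge y}\tau(w)\Big\},\qquad f'=g'\circ F. \tag{2}$$

*Then $g'$ satisfies (A0). If (A1) or (A2) fails for $f'$ at $x$, then $x$ is a local minimizer of $f'$ and*

$$f'(x)=\tau(w)<f(x)$$

*for some $w\ge F(x)$ that belongs to $\Gamma$ or is a local minimizer of $\tau$.*

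**Proof.** Let $h(y)=\min_{w\ge y}\tau(w)$. The set $\{h\le b\}=\{\tau\le b\}-R^m_+$ is closed and bounded above. If $w\ge y$ and $s>0$, then $h\le\tau(w+se)$ near $y$, so $h$ is also upper semicontinuous. This gives (A0).

Suppose that $x$ is not a local minimizer of $f'$ and that $F(x')\ll F(x)$. Some $x''$ near $x$ has $f'(x'')<f'(x)$ and $F(x')\le F(x'')$. So (A1) holds at $x$, and (A2) is vacuous there. If $f'(x)=f(x)$, both conditions at $x$ are inherited from $f$, because $f'\le f$.

A failure thus requires a local minimizer $x$ with $f'(x)=\tau(w)<f(x)$ and $w\ge F(x)$. If $w\notin\Gamma$, there are points $x'$ arbitrarily near $x$ with $F(x')\ll w$. If, in addition, $w$ is not a local minimizer of $\tau$, then for each such $x'$ some $w'\ge F(x')$ has $\tau(w')<\tau(w)$. This gives $f'(x')<f'(x)$, a contradiction. ■

**Lemma 3 (Filling)** *Let $g$ be admissible and let $C\subset R^m\setminus\Gamma$ be an open cell that meets $V$. Then some admissible $g'\le g$ is finite on $C$.*

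**Proof.** Take $w^0\in C\cap V$ and a definable homeomorphism $u:C\to R^m$ with $u(w^0)=0$. Choose $c>0$ with $f<c$ on the compact set $S(w^0)\subset D$. Apply Lemma 2 with $\tau=c+\|u\|$ on $C$ and $\tau=+\infty$ elsewhere. A failure at $x$ forces $w=w^0$. Then $x\in S(w^0)$ and $c<f(x)$, which is impossible. ■

Passing through an exceptional level is more delicate. Many separate parts of $X$ may enter at that level. Each needs its own way down, and the function must stay continuous.

**Lemma 4 (Crossing)** *Let $g$ be admissible and let $y^*$ be a minimal element of $R^m\setminus V$ with $S(y^*)\subset T\cup\operatorname{cl}D$. Then some admissible $g'\le g$ is finite at $y^*$.*

**Proof.** Triangulate a closed ball centered at $y^*$, compatibly with $\{y^*\}$ and $V\setminus\Gamma$. Let $C_1,\dots,C_q$ be the images of the open $m$-simplices that have $y^*$ as a vertex and lie in $V\setminus\Gamma$. They are open by invariance of domain, and near $y^*$ their union is dense in $V$. By minimality, $y^*-se\in V$ for all $s>0$, so $q\ge1$.

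An open simplex is an open cone over the face opposite to a vertex. Hence each $C_j$ has definable coordinates $(r,u)\in(0,2)\times R^{m-1}$, in which $w\to y^*$ if and only if $r(w)\to0$. For $\varrho\in[0,+\infty]$ put

$$A_j(r,\varrho)=\bigcup\{S(w): w\in C_j,\ r(w)=r,\ \|u(w)\|\le \varrho\}.$$

The set $A_j(r,+\infty)$ is bounded, so it contains a finite $r$-net. Therefore, for all large finite $\varrho$,

$$\text{every point of }A_j(r,+\infty)\text{ is within distance }r\text{ of a point of }A_j(r,\varrho). \tag{3}$$

The infimum $\varrho_j(r)$ of these $\varrho$ is definable. Choose $r_0\le1$ such that all $\varrho_j$ are continuous on $(0,r_0]$, and put $\varrho(r)=1+\max_j\varrho_j(\min\{r,r_0\})$.

Let $w^j\in C_j$ have coordinates $(1,0)$, and choose $c>1$ with $f<c-1$ on all the sets $S(w^j)$. By Lemma 1 there is $\delta>0$ with $y^*+te\notin\Gamma$ for $0<t<\delta$. Let $a(r)=-r$ for $r\le1$ and $a(r)=(2-r)^{-1}-2$ for $1\le r<2$. Define

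$$\tau=c+a(r)+\frac{r\|u\|}{2\varrho(r)}\ \text{ on each }C_j,\qquad \tau(y^*+te)=c+\frac t{\delta-t}\ \text{ for }0\le t<\delta,$$

and $\tau=+\infty$ elsewhere. The segment is disjoint from $V$, so there is no conflict.

Consider a sequence in $C_j\cap\{\tau\le b\}$. Its coordinate $r$ stays away from $2$. If $r$ stays away from $0$, then $u$ is bounded. If $r\to0$, the sequence tends to $y^*$, and $\tau\ge c-r$ gives $b\ge c=\tau(y^*)$. So $\tau$ has compact sublevel sets, and Lemma 2 applies.

Suppose that (A1) or (A2) fails at $x$. The point $w$ of Lemma 2 can only be some $w^j$ or $y^*$. The first case is excluded, since $f<c-1=\tau(w^j)$ on $S(w^j)$. Hence $x\in S(y^*)$ is a local minimizer of $f'$ with value $c$.

If $F(x')\ll F(x)$, then for small $r$ the point $(r,0)$ of $C_1$ lies above $F(x')$, and $\tau<c$ there. So (A1) holds at $x$. Thus (A2) fails, which means $x\notin T$ and therefore $x\in\operatorname{cl}D$.

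There are $x^k\to x$ and $v^k\to y^*$ with $F(x^k)\le v^k\in V$. Indeed, if $F(x)=y^*$, take $x^k\in D$ and $v^k=F(x^k)$. Otherwise take $x^k=x$ and $v^k=y^*+(F(x)-y^*)/k$, which is in $V$ by minimality. Increasing $v^k$ slightly, we may assume that it lies in $\bigcup_jC_j$ for large $k$. Then $r_k=r(v^k)\to0$.

By (3), some point within distance $r_k$ of $x^k$ lies in a set $S(w)$ with $r(w)=r_k$ and $\|u(w)\|\le\varrho(r_k)$. At that point $f'\le c-r_k/2<c$. These points tend to $x$, which contradicts local minimality. ■

**Theorem 1 (Location of local minimizers)** *Let $F$ be continuous and definable, with bounded level sets, and let $T\subset X$ be closed. Some representation of $F$ has all its local minimizers in $T$ if, and only if, $T$ meets every trap. In that case it can be taken of the form $g\circ F$, with $g:R^m\to R_+$ continuous, nondecreasing and definable.*

**Proof.** Necessity is Proposition 1. For sufficiency, fix a cell partition of $R^m$ compatible with $\Gamma$. Choose an admissible $g$ that is finite on the largest possible number of open cells. By Lemma 3, $g$ is finite on every open cell that meets $V$. If $V=R^m$, then $g$ is finite on a dense set, hence everywhere by monotonicity, and $g\circ F$ is the required representation.

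Suppose that $V\ne R^m$, and put $O=X\setminus(T\cup\operatorname{cl}D)$. We show that $O$ is a trap, which contradicts the hypothesis on $T$.

Let $y^*$ be minimal in $R^m\setminus V$. If $S(y^*)$ missed $O$, Lemma 4 would give an admissible $g'\le g$ that is finite near $y^*$. It would be finite at some $w\gg y^*$ lying in an open cell. Since $w\notin V$, we have $g(w)=+\infty$. Lemma 3, applied to $g'$ and this cell, would contradict the choice of $g$. Hence $S(y^*)$ meets $O$.

For $y\notin V$, the set $\{y'\le y\}\setminus V$ is closed. It is bounded, because each of its points lies above a point of $F(S(y))$. So it contains a minimal element $y^*$, and $S(y)\supset S(y^*)$ meets $O$. In particular $O\neq\emptyset$. Finally, if $x\in\operatorname{cl}O$, then $x\notin D$, since $D$ is open. Thus $F(x)\notin V$, and $S(F(x))$ meets $O$. ■

Two choices of $T$ are of particular interest. With $T=P$, all strictly dominated local minimizers can be removed exactly when every trap contains a weak Pareto point. With $T=S(F(p))$, for a Pareto point $p$, we obtain the exact condition under which every local minimizer can be forced to have the value $F(p)$, and hence to be global.

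**Corollary 1** *If $X$, $F$ and $T$ are semialgebraic and given by formulas with rational coefficients, a finite algorithm returns either a function $g$ as in Theorem 1 or a semialgebraic trap disjoint from $T$.*

**Proof.** Start from $g\equiv+\infty$. Apply Lemma 3 whenever it adds an open cell. Otherwise look for a point $y^*$ as in Lemma 4 and apply that lemma. Each crossing is followed by the filling of a new cell, so the process stops. By the proof of Theorem 1 it ends with one of the two outputs. Each step is effective, because quantifier elimination, cell decomposition and triangulation are, [2]. ■

The next statement gives a way to verify the criterion. A set-valued map is *lower semicontinuous* if the parameters for which it meets a given open set always form an open set.

**Proposition 2** *Let $y:[0,1]\to R^m$ be continuous and let $t\mapsto S(y(t))$ be lower semicontinuous. Then every trap that meets $S(y(0))$ meets $S(y(1))$.*

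**Proof.** The set of $t$ for which $S(y(t))$ meets the trap $O$ is open. If $t$ is in its closure, then $S(y(t))$ meets $\operatorname{cl}O$ by compactness, and so it meets $O$. The set is thus also closed. ■

For instance, let $F=(\|x\|^2,L)$ on $R^n$, with $L$ continuous and definable. Every trap contains $0$, by Proposition 1 applied to $\|x\|^2$. Suppose that $M(t)=\operatorname{argmin}\{L(x):\|x\|\le t\}$ is lower semicontinuous on $[0,t_1]$. Then some $g(\|x\|^2,L(x))$ has all its local minimizers in $M(t_1)$, however many local minima $L$ has.

**Example 1** The usual scalarizations do not suffice. Let $F:R\to R^2$ be even and affine between consecutive integers, with values
$$(0,0),\ (1,9),\ (2,1),\ (9,2),\ (4,3)$$
at $0,1,2,3,4$, and with $F(x)=(x,x-1)$ for $x\ge4$. Then $P=\{0\}$. Here $F_1$ increases on $[0,3]$, $F_2$ increases on $[2,\infty)$, and $F_1(s)<F_1(t)$ for $0\le s\le2$, $t\ge3$. So $|x|$ is a representation.

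Now let $g$ be continuous, nondecreasing and quasiconvex. Since $F(4)\le(F(1)+F(3))/2$, we have $g(F(4))\le g(F(s))$ for $s=1$ or $s=3$. Hence $g\circ F$ has a local minimizer in $(s,4]$. This covers all weighted sums, all Chebyshev scalarizations and the exponential scalarization of [13].

**Example 2** Definability cannot be dropped. Let $Z\subset R^2$ be the union of the segments joining $a=(0,1)$ to $p=(0,0)$ and to the points $p^k=(1/k,0)$. On $R^2$ put
$$F(x)=(x_1,x_2,-x_1-x_2)+2\operatorname{dist}(x,Z)\,e.$$
Every point is weakly dominated by its nearest points in $Z$, and $S(F(x))=\{x\}$ on $Z$. A trap $O$ meets $Z$, by Proposition 1 applied to $\sum_iF_i$, and $Z\cap\operatorname{cl}O\subset O$. Since $Z$ is connected, every trap contains $p$.

Suppose that $p$ is the only local minimizer of a representation $f$. Then $f(p^k)<f(a)$ for large $k$, so the minimum of $f$ on $[a,p^k]$ is attained at some $x\ne a$. Near $x$, the set $Z$ coincides with this segment. Hence $x$ is a local minimizer on $Z$, and by domination also on $R^2$, a contradiction.

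## 4 Convex scalar representation

In this section $X=R^n$, $m\ge2$, and each $F_i$ is $C^\infty$ and coercive. Definability is not needed. The set $P\subset\bigcup_i\{F_i\le F_i(0)\}$ is compact. Let $A=\{\lambda\in R^m:\sum_i\lambda_i=1\}$ and $\Delta=A\cap R^m_+$. Each $p\in P$ has a multiplier $\lambda\in\Delta$ with $\sum_i\lambda_i\nabla F_i(p)=0$.

We call $F$ *nondegenerate* if, at every $p\in P$,

(N1) $DF(p)$ has rank $m-1$, so that the multiplier $\lambda(p)$ is unique and continuous;

(N2) $\sum_i\lambda_i\nabla^2F_i(p)$ is positive definite on $\{\xi:\lambda_i\langle\nabla F_i(p),\xi\rangle=0\text{ for all }i\}$.

Nothing is required outside $P$. We say that $P$ has *no ties* if $S(F(p))=\{p\}$ for all $p\in P$. By compactness, this implies

$$x^k\to p\in P,\quad F(\tilde x^k)\le F(x^k)\quad\Longrightarrow\quad \tilde x^k\to p. \tag{4}$$

Let $\bar e=e/m$ and $\gamma(\lambda)=1-m\min_i\lambda_i$. Then $\gamma$ is the gauge of $\Delta$ in $A$ with center $\bar e$. The next lemma adapts the parametrization by weights that Hamada et al., [15], obtain for strongly convex maps under (N1). Its first step follows the convexification idea of Li, [16].

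**Lemma 5** *Let $F$ be nondegenerate, and let $P$ be connected and without ties. After each $F_i$ is replaced by $\exp(\kappa F_i)$, with $\kappa$ large, there are smooth coordinates $(\lambda,v)\in A\times R^{n-m+1}$ near $P$ in which $P=\Delta\times\{0\}$ and*

$$F=\sigma(\lambda)+\|v\|^2e. \tag{5}$$

*Here $\langle\lambda,D\sigma(\lambda)\xi\rangle=0$ and $\langle\xi,D\sigma(\lambda)\xi\rangle\le-c\|\xi\|^2$ for all $\xi\perp e$, with $c>0$. Moreover, $\lambda$ is a Lipschitz function of $F$.*

**Proof.** The replacement preserves the order and the rank. It turns the Hessian in (N2) into a positive multiple of $\sum_i\lambda_i(\nabla^2F_i+\kappa\nabla F_i\nabla F_i^T)$. By (N2) and compactness, for large $\kappa$ the new Hessian $H$ is positive definite at all points of $P$.

Let $p\in P$. For $\nu\in A$ near $\lambda(p)$, the function $\langle\nu,F\rangle$ is strictly convex on a fixed ball about $p$. By the implicit function theorem it has a critical point $x(\nu)$ there, depending smoothly on $\nu$. If $\nu\in\Delta$ is close enough to $\lambda(p)$, then $S(F(x(\nu)))$ lies in this ball by (4), and so it equals $\{x(\nu)\}$. Hence $x(\nu)\in P$.

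Thus $\lambda:P\to\Delta$ is a local homeomorphism of a compact connected space. It is therefore a covering of $\Delta$, hence a homeomorphism. Its inverse $x(\cdot)$ extends smoothly to a convex neighborhood of $\Delta$ in $A$.

Put $\sigma(\nu)=F(x(\nu))$. The identity $DF(x(\nu))^T\nu=0$ gives $\langle\nu,D\sigma(\nu)\xi\rangle=0$. Differentiating it gives

$$\langle\xi,D\sigma\,\xi\rangle=-\langle DF^T\xi,H^{-1}DF^T\xi\rangle .$$

This is negative for $0\ne\xi\perp e$, because $\ker DF^T=R\nu$. Let $\pi$ be the orthogonal projection onto $e^\perp$. On a smaller convex neighborhood of $\Delta$, the map $-\pi\sigma$ is strongly monotone, so it is a diffeomorphism onto an open set, with Lipschitz inverse.

Near $P$, define $\lambda(x)=(\pi\sigma)^{-1}(\pi F(x))$. This is a submersion, since $\lambda(x(\nu))=\nu$. We have $F=\sigma(\lambda)+te$ for a smooth function $t$. On the fibre $\lambda=\nu$ we have $t=\langle\nu,F-\sigma(\nu)\rangle$, which has the nondegenerate minimum $0$ at $x(\nu)$. The base is contractible, so there are coordinates $(\lambda,v')$ with $t=\langle v',M(\lambda,v')v'\rangle$ and $M$ smooth and positive definite. Take $v=M^{1/2}v'$. ■

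We identify $A\times R^{n-m+1}$ with $R^n$, and consider on it the convex function

$$b(\ell,w)=\max\{\gamma(\ell)-1,0\}+\|w\|,$$

which vanishes exactly on $\Delta\times\{0\}$. The function $B$ below is a dual form of Benson's test for efficiency, [3].

**Lemma 6** *Under the hypotheses of Lemma 5, there are $\varepsilon,L>0$, a compact neighborhood $N$ of $P$ and a homeomorphism $\Psi=(\ell,w):N\to\{b\le2\varepsilon\}$ such that, with $B=b\circ\Psi$,*

*(i) $B=0$ exactly on $P$, and $B=2\varepsilon$ on the boundary of $N$;*

*(ii) if $x\in N$ and $F(x')\le F(x)$, then $x'\in N$ and*
$$\|\ell(x)-\ell(x')\|\le L\|F(x)-F(x')\|\le L\,(B(x)-B(x'));$$

*(iii) at each point of $N\setminus P$ some direction $\xi$ satisfies $DF\,\xi\gg0$.*

**Proof.** We work in $K=\{\gamma(\lambda)\le1+\eta,\ \|v\|\le\eta\}$, with $\eta$ small. The letters $c,C$ denote positive constants independent of $\eta$. Put $E(\nu,\lambda)=\langle\nu,\sigma(\lambda)-\sigma(\nu)\rangle$. By Lemma 5,

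$$D_\lambda E(\nu,\lambda)\xi=\langle\nu-\lambda,D\sigma(\lambda)\xi\rangle. \tag{6}$$

Integrating from $\nu$ to $\lambda$ gives $E=Q_{\nu,\lambda}(\lambda-\nu)$, where $Q_{\nu,\lambda}$ is a positive definite quadratic form depending smoothly on $(\nu,\lambda)$. By (5) and (6), the only critical point of $\langle\nu,F\rangle$ in $K$ is $(\nu,0)$, for each $\nu\in\Delta$. Gordan's alternative gives (iii) on $K\setminus P$.

Write $\underline\nu=\min_i\nu_i$, and define on $K$

$$B=\inf_{\nu\in\Delta,\ \underline\nu>0}\frac{\langle\nu,F-\sigma(\nu)\rangle}{\underline\nu}=\inf_{\nu\in\Delta,\ \underline\nu>0}\frac{E(\nu,\lambda)+\|v\|^2}{\underline\nu}.$$

Since $\nu_i/\underline\nu\ge1$, for $x,x'\in K$ we have

$$F(x')\le F(x)\ \Longrightarrow\ B(x)-B(x')\ge\|F(x)-F(x')\|. \tag{7}$$

Outside $P$ the numerator is locally bounded away from zero, so the infimum is attained, positive and continuous. Let $d=\operatorname{dist}(\lambda,\Delta)$, let $\bar\lambda$ be the projection of $\lambda$ on $\Delta$, and take $\nu=(1-s)\bar\lambda+s\bar e$ with $s\downarrow d+\|v\|$. This gives

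$$0\le B\le C(d+\|v\|). \tag{8}$$

So $B$ is continuous and vanishes exactly on $P$.

We need two properties of $B_0(\lambda)=B(\lambda,0)$. Let $\lambda\notin\Delta$ and let $\nu$ attain the infimum. Some $\lambda_j$ is negative, so $\|\lambda-\nu\|\ge\max\{d,\underline\nu\}$. By (8), $c\|\lambda-\nu\|^2/\underline\nu\le Cd$. Together these give

$$\|\lambda-\nu\|\le C\underline\nu,\qquad \underline\nu\le Cd. \tag{9}$$

The smooth function $E(\nu,\cdot)/\underline\nu$ majorizes $B_0$ and agrees with it at $\lambda$. By (6) and (9), its gradient at $\lambda$ has norm at most $C$. Using (8) at the points of $\Delta$, we see that all upper Dini derivatives of $B_0$ in unit directions are at most $C$. Hence $B_0$ is Lipschitz.

Next, move both $\lambda$ and $\nu$ a fraction $s\in(0,1]$ of the way to $\bar e$. Then $E$ is multiplied by at most $1+Cs$, while $\underline\nu$ is multiplied by $1+s((m\underline\nu)^{-1}-1)$. By (9), the second factor is larger when $\eta$ is small. So, outside $\Delta$, the function $B_0$ is strictly increasing along the rays from $\bar e$.

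Now put

$$\ell=\bar e+\frac{1+B_0(\lambda)}{\max\{1,\gamma(\lambda)\}}(\lambda-\bar e),\qquad w=(B-B_0(\lambda))\frac v{\|v\|},$$

with $w=0$ when $v=0$. The map $\Psi=(\ell,w)$ is continuous, $b\circ\Psi=B$, and $\ell$ is a Lipschitz function of $F$. The monotonicity of $B_0$ shows that $\ell$ determines $\lambda$. By (7), $B$ is strictly increasing in $\|v\|$, so $\Psi$ is injective.

Choose $\varepsilon$ with $B>2\varepsilon$ on the boundary of $K$, and put $N=\{B\le2\varepsilon\}$. The intermediate value theorem, first along a ray in $\lambda$ and then along a ray in $v$, gives $\Psi(N)=\{b\le2\varepsilon\}$. As $N$ is compact, $\Psi$ is a homeomorphism, and (i) holds. For small $\varepsilon$, (4) gives $S(F(x))\subset K$ for all $x\in N$. Then (7) gives (ii). ■

A continuous function is *regular* at a point if it is the first coordinate of a topological chart around that point. By invariance of domain, this holds if, near the point, the function is strictly increasing along all lines with some fixed direction. So a $C^1$ function is regular where its gradient is not zero, and a convex function is regular outside its set of minimizers.

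We use a theorem of Siebenmann, [19, §6]: *a proper map from a topological manifold onto an open interval, regular at every point, is a locally trivial bundle*, and therefore a trivial one.

**Theorem 2 (Convexity)** *Let $F:R^n\to R^m$ be smooth and nondegenerate, with coercive components. The following are equivalent.*

*(a) $P$ is connected and has no ties, and some representation is regular outside $P$.*

*(b) There is a homeomorphism $\Psi$ of $R^n$ such that every $p\in P$ is the unique minimizer of a representation $f_p$ for which $f_p\circ\Psi^{-1}$ is convex.*

*In this case $\Psi(P)$ can be taken to be a simplex, and $m$ of the functions $f_p\circ\Psi^{-1}$ form a convex map whose Pareto set and weak Pareto set both equal $\Psi(P)$.*

**Proof.** Assume (b). If $F(x)\le F(p)$, then $f_p(x)\le f_p(p)$, so $x=p$ and there are no ties. Each $f_p$ is regular outside $p$. Suppose that $P$ is the union of disjoint nonempty compact sets $P_1$ and $P_2$. Each point is weakly dominated by a Pareto point, and by (4) that point lies in $P_2$ when the given point is near $P_2$. So a small neighborhood of $P_2$ is a trap. For $p\in P_1$, Proposition 1 gives a second local minimizer of $f_p$, which contradicts convexity.

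Assume (a), and take $N,\Psi,B$ from Lemma 6. Let $f_0$ be a representation that is regular outside $P$. After an increasing affine change, $f_0>\varepsilon$ everywhere and $f_0<2\varepsilon$ on $N$. Define

$$\rho=\min\{B,f_0\}\ \text{ on }N,\qquad \rho=f_0\ \text{ elsewhere}.$$

By (i), $\rho=f_0$ near the boundary of $N$, so $\rho$ is continuous. By (ii), it is a representation. On $\{\rho\le\varepsilon\}=\{B\le\varepsilon\}$ it equals $B$.

Near a point of $N\setminus P$, every representation is strictly increasing in the direction given by (iii). Thus $\rho$ is regular on all of $R^n\setminus P$. By Siebenmann's theorem, there is a level-preserving homeomorphism

$$\{\rho\ge\varepsilon\}\cong\{\rho=\varepsilon\}\times[\varepsilon,\infty),$$

which we normalize to be the identity at level $\varepsilon$. The same holds for $b$. Hence the restriction of $\Psi$ to $\{\rho\le\varepsilon\}$ extends to a homeomorphism of $R^n$, again denoted $\Psi$, with $b\circ\Psi=\rho$.

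There is $C_0$ with $\|\ell-q\|\le C_0(1+b(\ell,w))$ for all $q\in\Delta$. Choose $M$ such that

$$M(t-\varepsilon/2)\ge C_0(1+t)+2Lt\quad\text{for }t\ge\varepsilon, \tag{10}$$

and define, for $q\in\Delta$,

$$H_q(\ell,w)=\max\{\|\ell-q\|+2Lb(\ell,w),\ M(b(\ell,w)-\varepsilon/2)\}.$$

This function is convex, nonnegative and coercive, and it vanishes only at $(q,0)$.

Let $F(x')\le F(x)$. If $\rho(x)\le\varepsilon$, then by (ii) each term of the maximum decreases from $x$ to $x'$ by at least $\min\{L,M\}(\rho(x)-\rho(x'))$. If $\rho(x)\ge\varepsilon$, use the strictly increasing function

$$\theta(t)=\max\{C_0(1+t)+2Lt,\ M(t-\varepsilon/2)\}.$$

By (10), $H_q(\Psi(x'))\le\theta(\rho(x'))\le\theta(\rho(x))=H_q(\Psi(x))$. In both cases the decrease is strict when $F(x')\ll F(x)$. So $H_q\circ\Psi$ is a representation, and (b) follows because $\Psi(P)=\Delta\times\{0\}$.

Finally, let $e_1,\dots,e_m$ be the vertices of $\Delta$, and consider the map $(H_{e_1},\dots,H_{e_m})$. A point with $b>0$ is strictly dominated by its projection on $\Delta\times\{0\}$. A point $(\ell,0)$ with $\ell\in\Delta$ is weakly dominated only by itself, because

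$$\sum_i\ell_i\|\ell'-e_i\|^2=\|\ell'-\ell\|^2+\sum_i\ell_i\|\ell-e_i\|^2 .$$

This proves the last assertion. ■

Under (a), the function $\sum_i\exp(z_i+H_{e_i}(\cdot))$ is nonnegative and jointly convex, represents $F\circ\Psi^{-1}$ for each $z$, and has a continuous nonnegative gradient in $z$. These are the properties (P1)–(P4) of [13], now obtained without convexity of $F$.

The last condition in (a) holds as soon as one weighted sum has no critical point outside $P$, and in particular when one objective is convex. For example, let $a_1,\dots,a_m$ be affinely independent and let $F_i=\|x-a_i\|^2+\psi_i$. Take $\psi_1=0$, and let the other $\psi_i\ge0$ be any smooth functions vanishing near the convex hull of the $a_i$. Then $P$ is this convex hull and (a) holds. Yet $F_2$ may have any number of strict local minimizers, in which case no change of variables makes $F$ itself quasiconvex.

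That last condition cannot be omitted. If a tall enough bump, supported away from $P$, is added to all the objectives of this example, every representation acquires a local maximizer there.

## 5 Logarithmic-quadratic proximal point method for nonconvex problems

We return to problem (1), in the original variables. Given a representation $f\ge0$, put $\phi(x,z)=\sum_{i=1}^m\exp(z_i+f(x))$. From $(x^0,z^0)\in X\times R^m_{++}$, and with $\beta^k,\mu^k>0$, the scheme of [13] takes as $(x^{k+1},z^{k+1})$ any minimizer on $X\times R^m_{++}$ of

$$\phi(x,z)+\beta^k\sum_{i=1}^m\Big(\frac{z_i}{z_i^k}-\log\frac{z_i}{z_i^k}-1\Big)+\frac{\mu^k}2\|x-x^k\|^2. \tag{11}$$

A minimizer exists, since (11) has compact sublevel sets. The iterates could still stop at a saddle point. We prevent this by a rescaling, expressed through the slope

$$|\nabla f|(x)=\limsup_{x'\to x,\ x'\in X}\frac{\max\{f(x)-f(x'),0\}}{\|x-x'\|}.$$

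**Lemma 7** *Let $f:X\to R_+$ be continuous and definable, with compact sublevel sets. There is an increasing homeomorphism $\psi$ of $R_+$ such that $|\nabla(\psi\circ f)|\ge1$ at every point that is not a local minimizer of $f$.*

**Proof.** Fix $c\ge0$ and extend $f$ by $+\infty$ outside $X$. We apply the nonsmooth Kurdyka–Łojasiewicz inequality, [6, Theorem 14], on a compact sublevel set. It gives $\eta\in(0,1]$ and a continuous $\chi$ on $[0,\eta]$, with $\chi(0)=0$, of class $C^1$ and with $\chi'>0$ on $(0,\eta)$, such that

$$\chi'(|f(x)-c|)\,\|x^*\|\ge1$$

for all limiting subgradients $x^*$ at points with $0<|f(x)-c|<\eta$. If $|\nabla f|(x)<s$, then $x$ locally minimizes $f+s\|\cdot-x\|$, so some $x^*$ has norm at most $s$. The inequality therefore holds with $|\nabla f|(x)$ in place of $\|x^*\|$.

The points of level $c$ that are not local minimizers form the compact set $Z=\{f=c\}\cap\operatorname{cl}\{f<c\}$. By Dini's theorem, $\operatorname{dist}(x,\{f\le c-t\})\to0$ uniformly on $Z$ as $t\downarrow0$. After reducing $\eta$, we can bound these distances by a continuous nondecreasing $\omega(t)$ with $\omega(0)=0$. For $0\le t\le\eta$ put

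$$\psi_c(c+t)=\chi(t),\qquad \psi_c(c-t)=-\chi(t)-\omega(t),$$

and extend $\psi_c$ continuously by constants. Then $|\nabla(\psi_c\circ f)|\ge1$ where $0<|f-c|<\eta$. The same holds at $x\in Z$, by comparison with a nearest point of $\{f\le c-t\}$.

Cover $R_+$ by a locally finite family of the intervals $(c-\eta,c+\eta)$, and put $\psi(t)=t+\sum_c(\psi_c(t)-\psi_c(0))$. The sum is locally finite. Adding nondecreasing functions of $f$ does not reduce the slope. ■

**Theorem 3 (Convergence)** *Let $F$ be continuous and definable, with bounded level sets, and let $T\subset X$ be closed.*

*(a) If $T$ meets every trap, there is a representation $f\ge0$ with the following property. For every initial point, all $\beta^k>0$ and every bounded sequence $\mu^k>0$, the sequence $\{x^k\}$ generated by (11) is eventually constant and equal to a point of $T$.*

*(b) If some trap misses $T$, then for every representation $f\ge0$ there is $x^0\notin T$ such that, given $z^0$, every sufficiently large constant $\mu^k=\mu$ yields $x^k=x^0$ for all $k$.*

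**Proof.** Write $\phi^k=\phi(x^k,z^k)$. Comparing the minimizer of (11) with $(x^k,z^k)$, and then with $(x^k,z^{k+1})$, gives

$$\phi^{k+1}+\frac{\mu^k}2\|x^{k+1}-x^k\|^2\le\phi^k,\qquad x^{k+1}\ne x^k\ \Rightarrow\ f(x^{k+1})<f(x^k). \tag{12}$$

For (a), take $f=\psi\circ g\circ F$, with $g$ from Theorem 1 and $\psi$ from Lemma 7. Let $\bar\mu=\sup_k\mu^k$. Suppose that $x^{k+1}$ is not a local minimizer of $f$. By optimality in $x$, and since $\phi\ge1$,

$$1\le|\nabla\phi(\cdot,z^{k+1})|(x^{k+1})\le\mu^k\|x^{k+1}-x^k\|.$$

Then (12) gives $\phi^k-\phi^{k+1}\ge1/(2\bar\mu)$. This happens for at most $2\bar\mu\phi^0$ indices. So all iterates from some index on are local minimizers, and they lie in $T$. By Lemma 1, $f$ takes finitely many values at such points. By (12), the sequence is eventually constant.

For (b), Proposition 1 gives $x^0\notin T$ that minimizes $f$ on a ball of some radius $r$ about it. If $\mu>2\phi^0/r^2$, then by (12) a move from $x^0$ would have length less than $r$ and would decrease $f$. This is impossible. ■

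The use of a slope bound to obtain finite termination follows Ferris, [12]. The proof does not rely on the convergence theorem of [13].

## 6 Nonconvex problem with inequality constraints

Let $F:R^n\to R^m$ and $G:R^n\to R^p$ be continuous and definable, and consider

$$\min\ \{F(x):G(x)\le0\}. \tag{13}$$

Theorems 1 and 3 apply with $X=\{G\le0\}$, with no constraint qualification. They also tell when a penalty can remove the constraints without leaving false solutions. Put $\hat F=(F,G^+)$ on $R^n$, where $G^+_j=\max\{G_j,0\}$.

**Corollary 2** *Suppose that $\hat F$ has bounded level sets. The following are equivalent.*

*(a) For some continuous nondecreasing $g:R^{m+p}\to R$, the function $g(F,G^+)$ is coercive and all its local minimizers on $R^n$ are weak Pareto points of (13).*

*(b) Every trap of $\hat F$ contains a weak Pareto point of (13).*

**Proof.** The weak Pareto set of (13) is closed, so Theorem 1 applied to $\hat F$ shows that (b) implies (a). The proof of Proposition 1 uses only continuity, coercivity and the first implication in Definition 1. It therefore gives the converse. ■

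## 7 Conclusions

Abstract scalar representations reach well beyond convex problems. For continuous definable maps with bounded level sets, traps are the only obstruction to confining the local minimizers of a representation to a given closed set. They are also the only obstruction to the finite convergence of (11) to that set. For smooth coercive nondegenerate problems, convex representations of all weak Pareto points exist in one coordinate system exactly under condition (a) of Theorem 2.

Some questions remain open. Our representations are only continuous, and our coordinates are only topological. We do not know whether the rank condition (N1) can be removed. The last condition in Theorem 2(a) is automatic when one objective is convex, but in general we have no description of it comparable to the trap criterion. Finally, it would be useful to find classes of problems for which these representations can be computed efficiently.
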